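\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{col}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{Secure Writing on Coded Dirt: Less Noisy and Gaussian Wiretap Channels Whose State Is a Random Codeword}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the State-Dependent Wiretap Channel (SD-WC) whose state, known non-causally at the transmitter, is a word of a public random codebook of rate $R_S$. The wiretap code may be designed for that codebook. For every finite-alphabet channel we prove a transfer theorem: if a code has rate $R$ and $R+R_S>I(X,S;Y)$ for the input laws it uses, then $R$ is also a secrecy rate for an i.i.d.\ state. This gives the secrecy capacity at every $R_S$ for two classes. In the first, the legitimate receiver is less noisy than the eavesdropper. In the second, the eavesdropper sees the state and a deterministic function of the input and the state. Both formulas are single-letter apart from one constant, the secrecy capacity with an i.i.d.\ state. For the degraded Gaussian channel with a Gaussian codebook, when the eavesdropper is not given the state, we find this constant as well, so the capacity is explicit for all $R_S$. It need not be monotone: interference of a suitable finite rate can give strictly more secrecy than either white interference or none.
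\end{abstract}

\section{Introduction}
The wiretap channel~\cite{wyner,ck} and the channel with non-causal state at the transmitter~\cite{gp,costa} meet in the State-Dependent Wiretap Channel (SD-WC). For an i.i.d.\ state, achievable rates based on Gel'fand-Pinsker Coding (GPC) were found in~\cite{mvl,cv} and improved in~\cite{gcp,bunin}. El-Halabi et al.~\cite{elh} gave an upper bound and located the capacity of the degraded Gaussian model to within half a bit.

In a cognitive network the state is the codeword of another user, and it has a rate $R_S$. Mari\'c et al.~\cite{maric} observed that Superposition Coding (SPC) can then beat GPC, because the receiver may decode the state. The capacity problem for a randomly generated interfering codebook was posed and bounded, without secrecy, in~\cite{mlg}. With secrecy, Liang et al.~\cite{liang} solved a model in which both receivers must decode the primary message. Tang et al.~\cite{tang} obtained achievable rates by tuning the rate of an interferer whose signal is unknown to the transmitter.

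Bafghi, Seyfe, Mirmohseni and Aref~\cite{bafghi} proposed to treat the state of the SD-WC as such a codeword, and to choose between GPC and SPC according to $R_S$. Their eavesdropper is assumed to decode the state. This leads to two questions. Can a code that is built for the particular state codebook beat both SPC and the codes for an i.i.d.\ state? And what is the capacity when the eavesdropper has to learn the state from its own output?

We denote the secrecy capacity by $C(R_S)$, and that for an i.i.d.\ state by $C_\infty$. Our results are the following.
\begin{itemize}
\item For every finite-alphabet SD-WC, a code of rate $R>C_\infty$ must satisfy $R+R_S\le I(X,S;Y)$ (Theorem~\ref{thm:transfer}). This is the constraint for decoding the state, although no receiver is asked to decode it.
\item We express $C(R_S)$, for all $R_S$, through single-letter terms and the constant $C_\infty$ when the receiver is less noisy than the eavesdropper (Theorem~\ref{thm:ln}). We do the same under the secrecy criterion of~\cite{bafghi} when the eavesdropper's channel is noiseless (Theorem~\ref{thm:inf}).
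\item For the degraded Gaussian channel we evaluate the whole curve, including $C_\infty$ (Theorem~\ref{thm:g}). Its peak equals the upper bound of~\cite{elh} for an i.i.d.\ state. Under an explicit condition, an i.i.d.\ state falls strictly short of this peak.
\end{itemize}

The difficulty lies in the converse. The usual Gel'fand-Pinsker argument needs independent state letters. Converses for random code ensembles~\cite{bek} do not cover a code fitted to the state codebook. Moreover, no general single-letter formula for $C_\infty$ is known, so we have to construct an actual code for the i.i.d.\ state. We count output laws as Han and Verd\'u did for identification codes~\cite{hv}, and we control secrecy through the stability of regularized minimization~\cite{ssss}. The conclusion resembles a dense model theorem~\cite{rttv}. The Gaussian converse draws on state estimation bounds~\cite{sutivong,cm} and on the use of Fisher information for secrecy~\cite{eu}.

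Section II gives the model and Section III the coding tools. Section IV treats finite alphabets, with a binary example. Section V treats the Gaussian channel, and Section VI discusses what remains open.

\section{Channel Model, Definitions and Preliminaries}
Logarithms are natural, $[x]^+=\max\{0,x\}$, and $\|\cdot\|_{TV}$ is half the $\ell_1$ distance. Alphabets are finite until Section V. The channel $p(y,z|x,s)$ is memoryless, with $Y$ at the legitimate receiver and $Z$ at the eavesdropper. We write $T=(X,S)$, with alphabet $\mathcal{T}$, and $K(y^n|t^n)$ for the channel to $Y^n$.

Fix a state law $P_S$, a cost function $c\ge0$ with $\min c=0$, and $\Gamma>0$. A word $x^n$ is \emph{admissible} if $\sum_i c(x_i)\le n\Gamma$. Let $\cP$ be the set of laws $p(x,s)$ with marginal $P_S$ and $\E c(X)\le\Gamma$.

The \emph{state codebook} $\bs=(s^n(1),\dots,s^n(M))$ has $M=\lceil e^{nR_S}\rceil$ words with i.i.d.\ $P_S$ entries. It is revealed to all terminals. The state is $S^n=s^n(J)$, where $J$ is uniform and is given only to the transmitter. The message $W$ is uniform on $\lceil e^{nR}\rceil$ values and independent of $J$.

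An $(n,R,\epsilon)$ code for $\bs$ consists of a stochastic map from $(W,J)$ to admissible words and a decoder $\hat W(Y^n)$, such that
\[
\Pr\{\hat W\ne W\}\le\epsilon,\qquad I(W;Z^n)\le n\epsilon .
\]
Both maps may depend on $\bs$ in any way. A rate $R$ is achievable if, for every $\epsilon>0$, the probability that $\bs$ admits such a code tends to one. The supremum of these rates is $C(R_S)$.

When $S^n$ is i.i.d., the secrecy capacity is
\begin{equation}\label{eq:cinf}
C_\infty=\sup\frac1k\big[I(V;Y^k)-I(V;Z^k)\big].
\end{equation}
The supremum is over $k$, finite $V$ independent of $S^k$, and kernels from $(V,S^k)$ to admissible words. Fano's inequality with $V=W$ gives one direction. Wiretap coding~\cite{ck} for the channel from $V$ to $(Y^k,Z^k)$ gives the other.

The eavesdropper is \emph{informed} if $S$ is a function of $Z$. Replacing $Z$ by $(Z,S)$ thus gives the secrecy criterion of~\cite{bafghi}. The channel is \emph{less noisy} if $I(U;Y)\ge I(U;Z)$ whenever $U\to T\to(Y,Z)$. This includes every channel in which $Z$ is a degraded version of $Y$. For a law $p$ of $T$, put
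\[
a(p)=I(X;Y|S),\quad d(p)=I(T;Y)-I(T;Z),\quad d_0(p)=I(X;Y|S)-I(X;Z|S).
\]
For a less noisy channel, $d$ is concave and $d\ge d_0\ge0$.

Let $T^n$ have any law, let $\bar p$ be the average of its $n$ marginals, and let $V\to T^n\to(Y^n,Z^n)$. Memorylessness and concavity give
\begin{equation}\label{eq:sl1}
I(T^n;Z^n)\le nI_{\bar p}(T;Z),\qquad I(X^n;Y^n|S^n)\le n\,a(\bar p).
\end{equation}
For a less noisy channel we also have
\begin{equation}\label{eq:sl2}
I(V;Y^n)-I(V;Z^n)\le I(T^n;Y^n)-I(T^n;Z^n)\le\min\big\{n\,d(\bar p),\ n\,d_0(\bar p)+H(S^n|Z^n)\big\}.
\end{equation}
Indeed, by the Csisz\'ar sum identity the middle term equals $\sum_i[I(T_i;Y_i|U_i)-I(T_i;Z_i|U_i)]$ with $U_i=(Y^{i-1},Z_{i+1}^n)$. It therefore lies in $[0,nd(\bar p)]$. Its non-negativity given $V$ is the first inequality. Applying the upper bound given $S^n$, with the letters grouped by the value of $S_i$, gives $nd_0(\bar p)$. Finally, $I(S^n;Y^n)-I(S^n;Z^n)\le H(S^n|Z^n)$.

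\section{Overview of Encoding Strategy}
The transmitter can ignore the codebook and treat the state as i.i.d., or it can use a separate satellite codebook for each $J$. In both cases we regard the rule that maps the state to the input as the input of an ordinary wiretap channel. We need two known tools. Below, $i(\cdot\,;\cdot)$ denotes information density.

\begin{lemma}[{\cite[Lemma 2 and the proof of Theorem 3]{hayashi}}]\label{lem:hay}
(a) Let $(A,O)$ be any pair and $\tau>0$. If $A_1,\dots,A_L$ are independent copies of $A$, then
\[
\E\Big\|\frac1L\sum_{l}P_{O|A=A_l}-P_O\Big\|_{TV}\le\Pr\{i(A;O)>\log\tau\}+\frac12\sqrt{\tau/L}.
\]
(b) Consider wiretap channels with inputs $V_n$ and outputs $(O_n,O_n')$. Suppose that $\frac1n i(V_n;O_n)\to\beta$ and $\frac1n i(V_n;O'_n)\to\beta'$ in probability. For $R<\beta-\beta'$, a random wiretap code with words drawn independently from the law of $V_n$ has, on average, vanishing error probability and vanishing $\|P_{WO'_n}-P_WP_{O'_n}\|_{TV}$.
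\end{lemma}

The last property implies $I(W;O_n')=o(n)$. To bound $C(R_S)$ from below, we take $V_n$ independent of $(\bs,J)$ and include $\bs$ in both outputs. Markov's inequality then gives codes for all but a vanishing fraction of codebooks.

In the random codes below, the input has i.i.d.\ letters on average over the ensemble, unless it is admissible by construction. If $\E c(X)<\Gamma$, replacing an inadmissible word by a word of zero cost changes the joint law by $o(1)$. The case $\E c(X)=\Gamma$ follows by continuity.

\begin{lemma}\label{lem:mix}
Let $I(A;O)<\infty$. Draw $L=\lceil e^{nr}\rceil$ words $A^n(l)$ with i.i.d.\ letters, and let $O^n$ be the output for a uniformly chosen one. Then, in probability,
\[
\frac1n\log\Big[\frac1L\sum_l\frac{p(O^n|A^n(l))}{p(O^n)}\Big]\to[I(A;O)-r]^+ .
\]
\end{lemma}
\begin{IEEEproof}
The term of the chosen word has exponent $I(A;O)-r$. The other terms together have mean at most one. The bracket is also the likelihood ratio of the true law of $O^n$, given the words, to $p(o^n)$. So it is below $e^{-n\delta}$ with probability at most $e^{-n\delta}$.
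\end{IEEEproof}

\section{Results on the Capacity of the SD-WC}
\subsection{Gel'fand-Pinsker Coding (GPC)}
Part (a) of the next lemma is the rate of~\cite{mvl,cv}. We include a short proof, with the likelihood encoder used in~\cite{gcp}, to cover costs and Gaussian variables.

\begin{lemma}[Ignoring the codebook]\label{lem:gpc}
(a) For every $p(v,x,s)$ with marginal in $\cP$,
\[
C_\infty\ge I(V;Y)-\max\{I(V;S),I(V;Z)\}.
\]
(b) Let $(V,X^k,S^k)$ be as in \eqref{eq:cinf}. If $I(S^k;Z^k|V)\le kR_S$, or if the eavesdropper is informed, then
\[
C(R_S)\ge\frac1k[I(V;Y^k)-I(V;Z^k)].
\]
\end{lemma}
\begin{IEEEproof}
(a) Let $V_n$ be a table of $\lceil e^{nr}\rceil$ i.i.d.\ words $V^n(l)$, with $r>I(V;S)$. The transmitter picks $l$ with probability proportional to $p(S^n|V^n(l))$ and draws $X^n$ through $p(x|v,s)$. By Lemma~\ref{lem:hay}(a), the joint law is within $o(1)$ of the one in which $l$ is uniform and $S^n$ is drawn through $p(s|v)$. For that law, Lemma~\ref{lem:mix} gives $\frac1n i(V_n;O^n)\to[I(V;O)-r]^+$ for $O=Y,Z$. Apply Lemma~\ref{lem:hay}(b) and let $r\downarrow I(V;S)$.

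(b) Group the letters in blocks of length $k$; the leftover letters carry $O(1)$ information. We may thus assume $k=1$. Take $V_n=V^n$ i.i.d. Apply Lemma~\ref{lem:mix} with $A=S$, once to the output $(V,O)$ and once to $O$. This gives
\[
\tfrac1n i(V^n;O^n,\bs)\to I(V;O)+[I(S;V,O)-R_S]^+-[I(S;O)-R_S]^+ .
\]
For $O=Y$ the limit is at least $I(V;Y)$. For $O=Z$ both brackets vanish under the first hypothesis, and they are equal under the second. Apply Lemma~\ref{lem:hay}(b).
\end{IEEEproof}

\subsection{Superposition Coding (SPC)}
\begin{lemma}[Using the codebook]\label{lem:spc}
For every $p(u,x,s)$ with marginal in $\cP$, we have $C(R_S)\ge g(Y)-g(Z)$, where
\[
g(O)=\min\big\{I(X;O|U,S),\ [I(T;O)-R_S]^+\big\}.
\]
\end{lemma}
\begin{IEEEproof}
Attach to each $s^n(j)$ a public word $U^n(j)$ drawn through $p(u|s)$. Write $X=f(F,U,S)$ with $F$ independent of $(U,S)$. Let $V_n$ be a table of $M$ i.i.d.\ words $F^n(j)$, and send $X_i=f(F_i(J),U_i(J),s_i(J))$. Lemma~\ref{lem:mix}, with $A=T$ and with $A=(U,S)$, shows that the normalized information density of $V_n$ and $O^n$, given the public words, tends to
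\[
[I(T;O)-R_S]^+-[I(U,S;O)-R_S]^+=g(O).
\]
Apply Lemma~\ref{lem:hay}(b) and fix the public words.
\end{IEEEproof}

Taking $U$ constant gives $C(R_S)\ge B(R_S)$, where
\begin{equation}\label{eq:B}
B(r)=\max_{p\in\cP}\min\big\{a(p),\ d(p),\ I(T;Y)-r,\ a(p)+r-I(T;Z)\big\}.
\end{equation}

\subsection{Capacity of the SD-WC}
Our converses hold for every \emph{good} codebook. This means properties (G1)--(G3) of Appendices A and B, which hold with probability tending to one.

A \emph{code sequence} of rate $R$ is a sequence of $(n,R,\epsilon_n)$ codes for good codebooks, with $\epsilon_n\to0$. Every achievable rate has one. Let $\hat p$ be the joint type of $(X^n,S^n)$. Passing to a subsequence, we assume that the law of $\hat p$ converges weakly. The points in the support of the limit are the \emph{limit types}. They form a non-empty compact subset of $\cP$.

\begin{lemma}\label{lem:outer}
Every limit type $p$ satisfies $R\le a(p)\le I(T;Y)$. If the eavesdropper is informed, then $R\le I(X;Y|Z)$. If the channel is less noisy, then
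\[
R\le d(p),\qquad R\le\max\{d_0(p),\ a(p)+R_S-I(T;Z)\}.
\]
\end{lemma}
The proof is in Appendix A. The remaining constraint of \eqref{eq:B} is the subject of our main tool.

\begin{theorem}[Transfer to an i.i.d.\ state]\label{thm:transfer}
Consider any finite-alphabet SD-WC and a code sequence of rate $R$. If $R+R_S>I_p(T;Y)$ for every limit type $p$, then $R\le C_\infty$. In particular,
\[
C(R_S)\le\max\Big\{C_\infty,\ \max_{p\in\cP}I(T;Y)-R_S\Big\}.
\]
\end{theorem}
\begin{IEEEproof}[Outline of the Proof]
Under the hypothesis, the output law of one message is close to a mixture over far fewer than $M$ input words. There are too few such laws for any of them to be fitted to the codebook. Secrecy ties all the messages together, but we show that it can be tested on a small sample of them. It follows that the same decoder also serves a fresh, independent codebook, with a new secure encoder. A transmitter facing an i.i.d.\ state plants that state in a private codebook of its own. Appendix B gives the full proof.
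\end{IEEEproof}

For a less noisy channel, put
\[
C_0=\max_{p\in\cP}d_0(p),\qquad \bar C=\max_{p\in\cP}\min\{a(p),d(p)\}.
\]
Let $p^\circ$ attain $\bar C$, and let $R^\circ=I_{p^\circ}(T;Z)$. The value $C_0$ is the expression of~\cite[Corollary 3]{bafghi}. For degraded channels, $\bar C$ is the upper bound on $C_\infty$ of~\cite{elh}.

\begin{theorem}[Less noisy channels]\label{thm:ln}
For a less noisy finite-alphabet SD-WC,
\begin{equation}\label{eq:main}
C(R_S)=\begin{cases}
\max\{C_0,\ B(R_S)\},& 0\le R_S\le R^\circ,\\
\max\{B(R_S),\ C_\infty\},& R_S\ge R^\circ .
\end{cases}
\end{equation}
The capacity is non-decreasing on $[0,R^\circ]$ and non-increasing afterwards. It equals $C_0$ at $R_S=0$, $\bar C$ at $R_S=R^\circ$, and $C_\infty$ for all large $R_S$.
\end{theorem}
\begin{IEEEproof}
We have $a-I(T;Z)=d_0-I(S;Z)$. On $\cP$, the function $d_0$ is concave and $I(S;Z)$ is convex. So all four terms in \eqref{eq:B} are concave in $(p,r)$, and $B$ is concave. Also $B\le\bar C=B(R^\circ)$. Hence $B$ is non-decreasing up to $R^\circ$ and non-increasing after it.

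\emph{Converse for $R_S\le R^\circ$.} Take a code sequence of rate $R>C_0$ and any limit type $p$. By Lemma~\ref{lem:outer}, $R$ is at most each of $a$, $d$ and $a+R_S-I(T;Z)$. At $r=\min\{R_S,I(T;Z)\}$, all four terms of \eqref{eq:B} are then at least $R$. Thus $R\le B(r)\le B(R_S)$.

\emph{Converse for $R_S\ge R^\circ$.} Let $R>C_\infty$. Theorem~\ref{thm:transfer} gives a limit type with $R\le I(T;Y)-R_S$, and Lemma~\ref{lem:outer} gives $R\le\min\{a,d\}$. At $r=\max\{R_S,I(T;Z)\}$, all four terms are at least $R$. Thus $R\le B(r)\le B(R_S)$.

\emph{Achievability of $C_0$ for $R_S\le R^\circ$.} Let $p$ attain $C_0$, and put $r=I_p(T;Z)$. If $R_S\le r$, Lemma~\ref{lem:spc} with $U$ constant gives at least $\min\{d_0,d\}=C_0$. If $R_S>r$, then $B(R_S)\ge B(r)\ge\min\{a,d\}\ge C_0$.

\emph{Achievability of $C_\infty$ for $R_S\ge R^\circ$.} Take any term $R_1$ of the supremum \eqref{eq:cinf}, with average letter law $p$, and put $r=I_p(T;Z)$. Independence of $V$ and $S^k$ gives $I(V;Y^k)\le I(X^k;Y^k|S^k)$. So \eqref{eq:sl1} and \eqref{eq:sl2} give
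\[
R_1\le\min\{a(p),d(p)\}\le B(r),\qquad I(S^k;Z^k|V)\le kr .
\]
If $r\le R_S$, Lemma~\ref{lem:gpc}(b) applies. If $r>R_S$, then $R_1\le B(r)\le B(R_S)$.

This proves \eqref{eq:main} and shows $C_0,C_\infty\le\bar C$. The last claims follow, since $B(0)\le C_0$ and $B(r)\to-\infty$.
\end{IEEEproof}

We now turn to the secrecy criterion of~\cite{bafghi}.

\begin{theorem}[Informed eavesdropper]\label{thm:inf}
For a finite-alphabet SD-WC with an informed eavesdropper, $C(R_S)=C_\infty$ whenever $R_S\ge\max_{\cP}I(T;Y)-C_\infty$. If in addition $Z$ is a function of $(X,S)$, then for every $R_S\ge0$,
\begin{equation}\label{eq:inf}
C(R_S)=\max\Big\{C_\infty,\ \max_{p\in\cP}\min\{I(X;Y|Z),\ I(T;Y)-R_S\}\Big\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:gpc}(b) gives $C(R_S)\ge C_\infty$, so the first claim follows from Theorem~\ref{thm:transfer}. The converse for \eqref{eq:inf} follows from Theorem~\ref{thm:transfer} and Lemma~\ref{lem:outer}. For achievability take $U=Z$ in Lemma~\ref{lem:spc}, which makes $g(Z)=0$.
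\end{IEEEproof}

\begin{remark}
For $Z=S$ the secrecy constraint is void, and \eqref{eq:inf} reduces to the achievable rate of~\cite[Lemma 1]{maric}. For large $R_S$ this is the Gel'fand-Pinsker capacity, which is in general below $\max I(X;Y|S)$. So the large-$R_S$ case of~\cite[Theorem 3]{bafghi} does not hold for all channels. We do not use that statement.
\end{remark}

\subsubsection*{An Example (Binary SD-WC)}
Let $Y=X\oplus S\oplus\eta_1$ and $Z=X\oplus S\oplus\eta_2$. Here $S$ is uniform and $\eta_i$ is Bernoulli$(N_i)$, with $0<N_1<N_2<\frac12$. The input has Hamming weight at most $nq$. Write $H_2$ for the binary entropy and $q*u=q(1-u)+(1-q)u$.

\begin{col}
If $1-e^{-H_2(N_1)}\le q\le\frac12$, then \eqref{eq:main} holds with $R^\circ=\log2-H_2(N_2)$ and
\begin{align*}
C_0&=H_2(q*N_1)-H_2(N_1)-H_2(q*N_2)+H_2(N_2),\\
B(r)&=\min\{H_2(q*N_1),\ \log 2-r\}-H_2(N_1)-[R^\circ-r]^+,\\
C_\infty&=\min\{H_2(q),H_2(N_2)\}-H_2(N_1).
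\end{align*}
\end{col}
\begin{IEEEproof}
The functions being maximized are concave and invariant under $S\mapsto S\oplus1$. So we may take $X$ independent of $S$. Then $I(T;Y)$ and $I(T;Z)$ are constant, while $a$ and $d_0$ are largest at $\Pr\{X=1\}=q$. This gives $R^\circ$, $C_0$ and $B$.

Lemma~\ref{lem:gpc}(a) with $V=X\oplus S$ achieves the stated $C_\infty$. Conversely, $C_\infty\le\bar C\le H_2(N_2)-H_2(N_1)$. Also, the capacity without secrecy is $H_2(q)-H_2(N_1)$ in this range of $q$~\cite{bcw}.
\end{IEEEproof}

\section{Gaussian SD-WC: Coded Dirty Paper}
Consider the channel of~\cite{mvl,bafghi},
\[
Y=X+S+\eta_1,\qquad Z=X+S+\eta_2,\qquad \eta_i\sim\mathcal N(0,N_i).
\]
The input satisfies $\|x^n\|^2\le nP$ and the codebook entries are $\mathcal N(0,Q)$, with $P,Q>0$. The eavesdropper knows the codebook but is not given $J$. The capacity is zero if $N_2\le N_1$, so let $0<N_1<N_2$. Only the marginal channels matter, and we take $Z$ to be $Y$ plus independent noise.

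Let $\cC(x)=\frac12\log(1+x)$. For $\rho\in[-1,1]$, put
\[
a_\rho=\cC\Big(\frac{P(1-\rho^2)}{N_1}\Big),\quad
y_\rho=\cC\Big(\frac{P+Q+2\rho\sqrt{PQ}}{N_1}\Big),\quad
z_\rho=\cC\Big(\frac{P+Q+2\rho\sqrt{PQ}}{N_2}\Big).
\]
Now let $\cP$ be the set of centered Gaussian laws of $(X,S)$ with $\E S^2=Q$ and $\E X^2\le P$. We identify these laws with their covariance matrices. Define
\begin{equation}\label{eq:dp}
C_{DP}=\max\ \frac12\log\frac{\min\{\Var(V|S),\Var(V|Z)\}}{\Var(V|Y)},\qquad V=X+\alpha S,
\end{equation}
where the maximum is over $\alpha\in\mathbb R$ and non-singular $p\in\cP$. The objective is the rate of Lemma~\ref{lem:gpc}(a). Costa's choice makes it positive. It is at most $\cC(\Var(X|S)/N_1)$, and it tends to $-\infty$ as $|\alpha|\to\infty$ when $\Var(X|S)$ stays away from zero. So the maximum is attained.

\begin{theorem}[Gaussian secrecy capacity]\label{thm:g}
For this channel and every $R_S\ge0$, formula \eqref{eq:main} holds with
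\[
C_0=\cC\Big(\frac P{N_1}\Big)-\cC\Big(\frac P{N_2}\Big),\qquad C_\infty=C_{DP},
\]
\[
B(r)=\max_{-1\le\rho\le1}\min\{a_\rho,\ y_\rho-z_\rho,\ y_\rho-r,\ a_\rho+r-z_\rho\}.
\]
Here $R^\circ=z_{\rho^\circ}$, where $\rho^\circ$ attains $\bar C=\max_\rho\min\{a_\rho,y_\rho-z_\rho\}$.
\end{theorem}
\begin{IEEEproof}
\emph{Step 1: Reduction.} Formula \eqref{eq:cinf} and Lemmas~\ref{lem:hay}--\ref{lem:spc} do not need finite channel alphabets. The bounds \eqref{eq:sl1} and \eqref{eq:sl2} hold when $\bar p$ is the Gaussian law with the average second moments. Indeed, up to constants, the terms to be bounded are $h(Z^n)$, $h(Y^n|S^n)$, $h(Y^n|Z^n)$ and $h(Y^n|Z^n,S^n)$, and this law maximizes each of them. Types are replaced by empirical second-moment matrices, and Appendix A proves Lemma~\ref{lem:outer} in this setting too.

Gaussian conditional variances are concave in the covariance matrix. So $a$, $d$, $d_0$, $I(T;Y)$ and $-I(S;Z)$ are concave on $\cP$. Adding independent noise to $X$ strictly increases $d_0$ and each term of \eqref{eq:B}. Full power is therefore optimal, which gives the stated $C_0$, $B$ and $\bar C$.

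In place of Theorem~\ref{thm:transfer}, we prove that for every limit type $p$,
\begin{equation}\label{eq:claim}
R+R_S>I_p(T;Y)\quad\Longrightarrow\quad R\le C_{DP}.
\end{equation}
Since $C_{DP}\le C_\infty$ by Lemma~\ref{lem:gpc}(a), the proof of Theorem~\ref{thm:ln} then gives \eqref{eq:main}. For large $R_S$ we also get $C_\infty=C(R_S)\le C_{DP}$, so $C_\infty=C_{DP}$.

To prove \eqref{eq:claim}, assume $R>0$. Then $p$ is non-singular, because $R\le a(p)$. We work under the law \emph{localized at $p$}, defined in Appendix A. Put $A=X+S$. Let $\Sigma$ be a subsequential limit of the $2\times2$ matrices
\[
\frac1n\sum_{i=1}^n\E\,\mathrm{Cov}\big((S_i,A_i)\,\big|\,W,Y^n\big).
\]
Comparison with the linear estimator gives $0\preceq\Sigma\preceq\mathrm{Cov}_p((S,A)|Y)$. We bound $R$ by each diagonal entry of $\Sigma$.

\emph{Step 2: Reliability.} Fix $D>\Sigma_{SS}$, and let $r(D)=[\frac12\log(Q/D)]^+$. By Markov's inequality, $\|S^n-\E[S^n|W,Y^n]\|^2\le nD$ with probability bounded away from zero. The receiver decodes $W$. By (G1) and (G2), it can thus form a list of
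\[
\exp\big(n[R_S-r(D)]^++o(n)\big)
\]
pairs that contains $(W,J)$ with probability bounded away from zero.

Let $\mu$ be the $n$-fold product of the law of $Y$ under $p$. Then $\frac1n\log\frac{K(Y^n|T^n)}{\mu(Y^n)}\to I(T;Y)$ in probability. By \eqref{eq:loc}, a list of size $m$ contains $(W,J)$ with probability at most
\[
o(1)+m\,e^{n(I(T;Y)+\delta)}\sqrt n\,e^{-n(R+R_S)}
\]
for every $\delta>0$. Hence $R+\min\{R_S,r(D)\}\le I(T;Y)$. Under the hypothesis of \eqref{eq:claim}, the minimum must be $r(D)$. Letting $D\downarrow\Sigma_{SS}$, we find $\Sigma_{SS}>0$ and
\begin{equation}\label{eq:g1}
R\le I(T;Y)-\tfrac12\log(Q/\Sigma_{SS}).
\end{equation}

\emph{Step 3: Secrecy.} Let $\Phi(t)$ be $1/n$ times the trace of the Fisher information, given $W$, of $Y^n$ plus white Gaussian noise of variance $t$. The score of $Y^n$ given $W$ is $-\E[\eta_1^n|W,Y^n]/N_1$. Therefore $\Phi(0)\to(N_1-\Sigma_{AA})/N_1^2$.

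Stam's inequality gives $1/\Phi(t)\ge1/\Phi(0)+t$. With de Bruijn's identity (see~\cite{dct} for both),
\[
h(Z^n|W)-h(Y^n|W)=\frac n2\int_0^{N_2-N_1}\Phi(t)\,dt\le\frac n2\log\big(1+(N_2-N_1)\Phi(0)\big).
\]
By \eqref{eq:sl2}, $h(Y^n)-h(Z^n)\le nd(p)+\frac n2\log\frac{N_1}{N_2}+o(n)$. The two left sides add up to $I(W;Y^n)-I(W;Z^n)\ge nR-o(n)$. Thus
\begin{equation}\label{eq:g2}
R\le d(p)+\tfrac12\log\Big(1-\Big(\frac1{N_1}-\frac1{N_2}\Big)\Sigma_{AA}\Big).
\end{equation}

\emph{Step 4: One auxiliary variable meets both bounds.} Under $p$, write the errors in estimating $S$ and $A$ from $Y$ as $u^\top G$ and $v^\top G$, where $G$ is standard Gaussian in $\mathbb R^2$. Then $\Sigma_{SS}=u^\top\Omega u$ and $\Sigma_{AA}=v^\top\Omega v$ for some $0\preceq\Omega\preceq I$. We modify $\Omega$ without decreasing the first form or increasing the second.
\begin{itemize}
\item If $\mathrm{tr}\,\Omega<1$, add a multiple of the projection onto $v^\perp$ until the trace is one.
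\item If $\mathrm{tr}\,\Omega>1$, add a multiple of the projection onto $u^\perp$ to $I-\Omega$ until its trace is one.
\end{itemize}
In both cases $\Omega$ becomes positive semidefinite with trace one. Such matrices form a disc whose boundary consists of the rank-one projections. Move along a chord on which $v^\top\Omega v$ is constant, in a direction in which $u^\top\Omega u$ does not decrease. We arrive at $\Omega=ee^\top$ for a unit vector $e$.

Let $V$ be the linear combination of $S$ and $A$ whose estimation error from $Y$ is $(e^\perp)^\top G$. Then
\[
\Var(S|V,Y)=(u^\top e)^2\ge\Sigma_{SS}>0,\qquad \Var(A|V,Y)=(v^\top e)^2\le\Sigma_{AA}.
\]
In particular $V$ is not a multiple of $S$, so after scaling $V=X+\alpha S$. Direct calculation gives
\begin{align}
I(V;Y)-I(V;S)&=I(T;Y)-\tfrac12\log\big(Q/\Var(S|V,Y)\big),\nonumber\\
I(V;Y)-I(V;Z)&=d(p)+\tfrac12\log\Big(1-\Big(\frac1{N_1}-\frac1{N_2}\Big)\Var(A|V,Y)\Big).\label{eq:g3}
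\end{align}
By \eqref{eq:g1} and \eqref{eq:g2}, both are at least $R$. This proves \eqref{eq:claim}.
\end{IEEEproof}

\begin{col}[Coded dirt beats white dirt]
For the Gaussian channel above, suppose that
\[
\cC\Big(\frac{P+Q}{N_1}\Big)-\cC\Big(\frac{P+Q}{N_2}\Big)<\cC\Big(\frac P{N_1}\Big).
\]
Then $C(R^\circ)>\max\{C_0,C_\infty\}$.
\end{col}
\begin{IEEEproof}
Taking $\rho=0$ shows $\bar C>C_0$. The term $y_\rho-z_\rho$ increases with $\rho$, while $a_\rho$ peaks at $\rho=0$ and vanishes at $\rho=1$. So, under the hypothesis, any law attaining $\bar C$ has $\rho>0$ and $a=d=\bar C$.

Suppose that $(p,V)$ attains $C_{DP}=\bar C$. Then $p$ attains $\bar C$. Since $I(V;Y)-I(V;S)=a-I(S;V|Y)$, we need $I(S;V|Y)=0$. By \eqref{eq:g3} we also need $V=X+S$. These two conditions force $\E[S(X+S)]=0$, which contradicts $\rho>0$.
\end{IEEEproof}

\begin{remark}
Let $P=Q=N_1=1$ and $N_2=2$. Then $\rho^\circ=(\sqrt5-1)/2$. In bits, the capacity starts at about $0.208$, rises to about $0.347$ at $R_S\approx0.694$, and falls back to about $0.316$.
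\end{remark}

\section{Discussions and Conclusions}
For less noisy channels, the rate of the state codebook acts in two opposite ways. At low rates, the part of $J$ that the eavesdropper cannot resolve serves as a key, and the capacity can rise above the value $C_0$ of~\cite{bafghi}. At higher rates, decoding $J$ uses up the receiver's channel. The capacity then falls until it is better to ignore the codebook. Theorems~\ref{thm:ln} and~\ref{thm:g} show that no third strategy improves on these two, however closely it is fitted to the codebook.

Two problems remain open here. For general finite alphabets we do not give a single-letter formula for $C_\infty$. For an informed eavesdropper with a noisy channel, we determine $C(R_S)$ only above the threshold of Theorem~\ref{thm:inf}. Below it, the encoder's private randomness can make the output laws too numerous for our counting argument.

\appendices
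\section{Good Codebooks and Proof of Lemma~\ref{lem:outer}}
Call a codeword \emph{regular} if its type is within $n^{-1/4}$ of $P_S$. In the Gaussian case, require instead that $\|s^n\|^2/n$ is within $n^{-1/4}$ of $Q$. We ask for two properties.
\begin{itemize}
\item[(G1)] At most $M/n$ codewords are not regular.
\item[(G2)] \emph{Finite alphabets.} For every $z^n$ and every joint type $t$, at most $n^2\max\{1,Me^{-nI_t(S;Z)}\}$ codewords have joint type $t$ with $z^n$.

\emph{Gaussian case.} For each $D>0$, every ball of radius $\sqrt{nD}$ contains at most $\exp(n[R_S-r(D)]^++o(n))$ regular codewords, uniformly in its center.
\end{itemize}

Property (G1) holds with probability tending to one, by Markov's inequality. For (G2), note that a binomial variable with mean at most $m$ exceeds $n^2\max\{1,m\}$ with probability at most $2^{-n^2}$, for $n\ge3$.

With finite alphabets, a codeword has joint type $t$ with $z^n$ with probability at most $e^{-nI_t(S;Z)}$. There are $e^{O(n)}$ pairs $(z^n,t)$, so a union bound applies.

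In the Gaussian case only $D<Q$ matters. A codeword is regular and lies in a given ball with probability at most $(D/Q)^{n/2}e^{o(n)}$, by bounding the volume times the density. Take a union bound over centers in $n^{-1}\mathbb Z^n$ of norm at most $n$, and over $D\in n^{-1}\mathbb N$ with $D\le Q+1$. There are $e^{O(n\log n)}$ such balls. Every ball with $D<Q$ that contains a regular word lies inside one of them with parameter $D+O(1/n)$.

\emph{Localization.} We may assume $\epsilon_n\ge1/n$. Let $p$ be a limit type. Each neighborhood of $p$ contains $\hat p$ with probability bounded away from zero. So there are $\delta_n\to0$ such that $E_n=\{\|\hat p-p\|\le\delta_n\}$ has probability at least $\sqrt{\epsilon_n}$ for large $n$. The law \emph{localized at $p$} is the conditional law given $E_n$.

The event $E_n$ depends only on $T^n$, so the channel is unchanged. Before conditioning, we have
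\[
\Pr(E_n)\,I(W;Z^n|E_n)\le n\epsilon_n+\log2 .
\]
Under the localized law, therefore, the error probability vanishes, $I(W;Z^n)=o(n)$, and
\begin{equation}\label{eq:loc}
\Pr\{W=w,J=j\}\le\frac{\sqrt n}{\lceil e^{nR}\rceil M}\le\sqrt n\,e^{-n(R+R_S)}.
\end{equation}
Hence $H(W|J)\ge nR-o(n)$. Also $\bar p\to p$, and by (G1) the state is regular with probability tending to one.

\emph{The bounds.} All quantities now refer to the localized law. Fano's inequality and \eqref{eq:sl1} give
\[
nR-o(n)\le I(W;Y^n|J)\le I(X^n;Y^n|S^n)\le na(p)+o(n).
\]
Similarly,
\[
nR-o(n)\le I(W;Y^n|Z^n)\le\sum_iI(T_i;Y_i|Z_i)\le nI_{\bar p}(T;Y|Z).
\]
For an informed eavesdropper, $I(T;Y|Z)=I(X;Y|Z)$.

For a less noisy channel, apply \eqref{eq:sl2} with $V=W$. This gives $R\le d(p)$ and
\[
nR\le nd_0(p)+H(J|Z^n)+o(n).
\]
With finite alphabets, the joint type of $(S^n,Z^n)$ converges in probability to the law of $(S,Z)$ under $p$. In the Gaussian case, the linear estimate of $S^n$ from $Z^n$ has squared error $n\Var_p(S|Z)+o(n)$ in probability. In both cases (G2) gives a list of size $\exp(n[R_S-I(S;Z)]^++o(n))$, determined by $Z^n$, that contains $J$ with probability tending to one. Fano's inequality for lists then gives
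\[
R\le d_0(p)+[R_S-I(S;Z)]^+=\max\{d_0(p),\ a(p)+R_S-I(T;Z)\}.
\]
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:transfer}}
\emph{Step 1: A test that cannot tell two codebooks apart.} For an integer $\gamma\ge1$ and laws $\nu',\nu$ of $Z^n$, put
\[
\Delta(\nu',\nu)=\sum_{z^n}[\nu'(z^n)-\gamma\nu(z^n)]^+ .
\]
This function is jointly convex. For a codebook $\bs$ and a law $\pi$ of $Y^n$, define
\[
\ell(\bs,\pi,\nu)=\min\big\{\|P_{Y^n}-\pi\|_{TV}+\Delta(P_{Z^n},\nu)\big\}.
\]
The minimum is over kernels from $J$ to admissible words, and $P_{Y^n},P_{Z^n}$ are the resulting output laws.

The function $\ell$ is convex in $\nu$, as a partial minimum of a jointly convex function. It is $\gamma$-Lipschitz in $\nu$ for the $\ell_1$ norm. Changing one codeword changes each output law by at most $1/M$ in total variation, so it changes $\ell$ by at most $2/M$.

Put $k=n^3\gamma^2$, and let $\nu_0$ be the uniform law of $Z^n$. Define
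\begin{equation}\label{eq:Lam}
\Lambda(\bs;\pi_1,\dots,\pi_k)=\min_\nu\Big\{\frac1k\sum_{t=1}^k\ell(\bs,\pi_t,\nu)+\frac1{n^2}D(\nu\|\nu_0)\Big\}.
\end{equation}
This also changes by at most $2/M$ when one codeword changes.

Let $\Pi_L$ be the set of laws $\frac1L\sum_{l=1}^LK(\cdot|t^n_l)$ with $t_l^n\in\mathcal T^n$. It does not depend on $\bs$, and $|\Pi_L|\le|\mathcal T|^{nL}$. Let $\bs'$ denote a fresh random codebook. Our last requirement, used only for finite alphabets, is the following.
\begin{itemize}
\item[(G3)] For all integers $\gamma,L\ge1$ with $n^5\gamma^2L\le M$, and all $\pi_1,\dots,\pi_k\in\Pi_L$,
\[
\E\,\Lambda(\bs';\pi_1,\dots,\pi_k)\le\Lambda(\bs;\pi_1,\dots,\pi_k)+n^{-1/4}.
\]
\end{itemize}
The property is void unless $M\ge n^5$. By McDiarmid's inequality~\cite{mcd}, one such inequality fails with probability at most $\exp(-M/(2\sqrt n))$. There are at most $M^2|\mathcal T|^{M/n}$ of them, since $nLk\le M/n$. So (G3) holds with probability tending to one.

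\emph{Step 2: The output law of a message has a short description.} By the hypothesis and compactness, for every small enough $\delta>0$ all limit types satisfy
\[
I_p(T;Y)\le R+R_S-8\delta .
\]
Lemma~\ref{lem:outer} then gives $R_S\ge8\delta$. Also, $I_{\hat p}(T;Y)\le R+R_S-7\delta$ with probability tending to one.

For a type $t$ of $T^n$, let $\mu_t$ be the $n$-fold product of the law of $Y$ under $t$. Let $\mu$ be the average of these polynomially many laws. Given $T^n$, the variable $\log[K(Y^n|T^n)/\mu_{\hat p}(Y^n)]$ is a sum of independent terms with total mean $nI_{\hat p}(T;Y)$. Its variance is $O(n)$ uniformly in $T^n$, because $x\log^2x\le1$ on $[0,1]$. By Chebyshev's inequality, with probability tending to one,
\[
K(Y^n|T^n)\le e^{n(R+R_S-6\delta)}\mu(Y^n).
\]
The decoding sets are disjoint, so
\[
\Pr\big\{\hat W=W,\ P(Y^n|W)<e^{n(R-\delta)}\mu(Y^n)\big\}\le e^{-n\delta}.
\]
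Hence $K(Y^n|T^n)\le e^{n(R_S-5\delta)}P(Y^n|W)$ with probability tending to one.

Take $L=\lceil e^{n(R_S-4\delta)}\rceil$ and apply Lemma~\ref{lem:hay}(a) given each message $w$. We obtain laws $\pi_w\in\Pi_L$ with
\begin{equation}\label{eq:short}
\E_W\|P_{Y^n|W}-\pi_W\|_{TV}\to0 .
\end{equation}

Take $\gamma=\lceil e^{n\delta}\rceil$. Then $n^5\gamma^2L\le M$ for large $n$. The negative part of an information density has mean at most one. By Markov's inequality,
\[
\E_W\,\Delta(P_{Z^n|W},P_{Z^n})\le\Pr\{i(W;Z^n)>n\delta\}\le\frac{n\epsilon_n+1}{n\delta}\to0 .
\]
The given encoder therefore shows that $\E_W\,\ell(\bs,\pi_W,P_{Z^n})\to0$.

Let $W_1,\dots,W_k$ be independent uniform messages. Put $\nu=P_{Z^n}$ in \eqref{eq:Lam}, and note that $D(\nu\|\nu_0)=O(n)$. This gives $\E\,\Lambda(\bs;\pi_{W_1},\dots,\pi_{W_k})\to0$. By (G3),
\begin{equation}\label{eq:fresh}
\E\,\Lambda(\bs';\pi_{W_1},\dots,\pi_{W_k})\to0,
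\end{equation}
where the expectation is over the messages and $\bs'$.

\emph{Step 3: From the sampled messages to all messages.} This is the stability argument of~\cite{ssss}. Fix $\bs'$ and write $\ell_w(\nu)=\ell(\bs',\pi_w,\nu)$. Let $\hat\nu$ be the minimizer in \eqref{eq:Lam} for $W_1,\dots,W_k$. Let $\hat\nu_t$ be the minimizer after $W_t$ is replaced by an independent copy.

By Pinsker's inequality, both objectives are $n^{-2}$-strongly convex for the $\ell_1$ norm. Each objective, evaluated at the other minimizer, thus exceeds its own minimum by at least $\frac1{2n^2}\|\hat\nu-\hat\nu_t\|_1^2$. When we add these two inequalities, all common terms cancel, and we get
\[
n^{-2}\|\hat\nu-\hat\nu_t\|_1^2\le\frac{2\gamma}k\|\hat\nu-\hat\nu_t\|_1 .
\]
Therefore
\[
\ell_{W_t}(\hat\nu_t)\le\ell_{W_t}(\hat\nu)+\frac{2\gamma^2n^2}k=\ell_{W_t}(\hat\nu)+\frac2n .
\]
Since $W_t$ is independent of $\hat\nu_t$, the mean of the left side is at least $\min_\nu\E_W\ell_W(\nu)$. Average over $t$ and $\bs'$, and use \eqref{eq:fresh}. We obtain
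\begin{equation}\label{eq:all}
\beta_n:=\E_{\bs'}\min_\nu\E_W\,\ell(\bs',\pi_W,\nu)\to0 .
\end{equation}

\emph{Step 4: Planting an i.i.d.\ state.} For each $\bs'$, choose a minimizing law $\nu_{\bs'}$ in \eqref{eq:all}. For each $w$, choose a kernel that attains $\ell(\bs',\pi_w,\nu_{\bs'})$.

Now let the state $S^n$ be i.i.d. The transmitter privately draws a uniform $J$, sets $s'^n(J)=S^n$, and draws the other words of $\bs'$ independently. It then applies the kernel chosen for $(\bs',W)$ to $J$. Here $\bs'$ is a random codebook, $J$ is uniform, and $\bs'$, $J$, $W$ are independent.

Denote the resulting law by $P'$, and put $\bar\nu=\E\,\nu_{\bs'}$. Convexity gives
\[
\E_W\big[\|P'_{Y^n|W}-\pi_W\|_{TV}+\Delta(P'_{Z^n|W},\bar\nu)\big]\le\beta_n .
\]
By \eqref{eq:short}, the original decoder still has vanishing error probability. So $I(W;Y^n)\ge nR-o(n)$ under $P'$.

Let $F$ be the event $P'(Z^n|W)\le2\gamma\bar\nu(Z^n)$. Outside $F$ we have $P'(z^n|w)\le2[P'(z^n|w)-\gamma\bar\nu(z^n)]$. Hence $\Pr(F)\ge1-2\beta_n$. Since $-\log P'(W|Z^n)\ge0$ and $\log x\le x$,
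\[
H(W|Z^n)\ge\E\Big[\mathbf 1_F\log\frac{e^{nR}P'(Z^n)}{2\gamma\bar\nu(Z^n)}\Big]\ge(1-2\beta_n)nR-\log(2\gamma)-1 .
\]
Thus $I(W;Z^n)\le n\delta+o(n)$ under $P'$. The message is independent of the i.i.d.\ state, and all inputs are admissible. So \eqref{eq:cinf} with $V=W$ gives $C_\infty\ge R-\delta$. Letting $\delta\to0$ completes the proof.\hfill$\blacksquare$

\end{document}
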